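# On weakly and strongly $c$-popular rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kraiczy, Cseh and Manlove [5] showed that no constant fraction of the voters can be guaranteed to stand by an aggregated ranking, if each voter judges rankings by their Kendall distance from her own. Their example is Condorcet's cycle with $n$ voters and $n$ candidates, in which every ranking has a rival that $n-1$ voters prefer.

We show that $\sqrt n\,(\log n)^{O(1)}$ candidates suffice for the same effect, and that $\Omega(\sqrt n\,(\log n)^{1/4})$ are necessary. We deduce that the largest $c$ for which every profile over $m$ candidates has a $c$-popular ranking is $1/m^2$, up to a polylogarithmic factor. This holds both when abstaining voters count in favour of the ranking and when they are ignored. Up to such a factor, any Kemeny consensus therefore has the best possible worst-case popularity.

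**Keywords:** popular ranking, supermajority rule, Kemeny consensus, Condorcet paradox, Nakamura number

## 1. Introduction

Suppose that a group of voters has adopted a ranking of $m$ candidates. How large a coalition might want to replace it? Van Zuylen et al. [13] let each voter compare two rankings by their Kendall distances from her own, and call a ranking popular if no other ranking is preferred by more than half of the voters. Kraiczy et al. [5] call this *weak* popularity. They also introduce *strong* popularity, in which abstaining voters are left out of the count.

Neither kind of ranking needs to exist, so one may lower the required support from one half to a fraction $c$. Kraiczy et al. [5, Theorem 4.4] prove that no constant $c>0$ can be guaranteed. If $m$ voters submit the $m$ cyclic shifts of one ranking, then every ranking loses to some other ranking by $m-1$ votes to one. Thus $c$ cannot exceed $1/m$.

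When a single candidate is to be elected, this cycle is exactly the worst case [3, 10]. In this paper we show that for rankings it is far from the worst case. The support that can be guaranteed is roughly $1/m^2$.

### 1.1. Our contribution

Call a profile of $n$ voters *fragile* if every ranking has a rival that at least $n-1$ voters prefer. Our results are the following.

1. For every $n\ge3$ there is a fragile profile with $n$ voters and $\sqrt n\,(\log n)^{O(1)}$ candidates (Theorem 5.1). This is our main result.
2. Every fragile profile has $\Omega(\sqrt n\,(\log n)^{1/4})$ candidates (Theorem 3.2). So the exponent $1/2$ is optimal, and the logarithmic factor cannot be removed altogether.
3. The best guarantee for weak and for strong $c$-popularity lies between $1/(\binom m2+1)$ and $(\log m)^{O(1)}/m^2$ (Corollary 5.6). The first of these bounds is easy, and every Kemeny consensus meets it.
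4. For an arbitrary system of winning coalitions, the Nakamura number needed to guarantee an undefeated ranking is $m^2$, up to a polylogarithmic factor (Corollary 5.7).

The construction is probabilistic and its interest is asymptotic. Our exponent of $\log n$ is $309$, and we have not tried to reduce it.

### 1.2. Related literature

The closest earlier result is [5, Theorem 4.4], and we know of no improvement on it. Recent progress on the questions of [5] concerns complexity: Peters [11] and Madarasi [6] prove that Kemeny aggregation is NP-hard for three voters. Majority comparisons under the Hamming distance, where there is no transitivity constraint, are studied by Baharav et al. [1].

Supermajorities that guarantee an undefeated outcome are a classical subject. Nakamura [10] treats unrestricted preferences over a finite set. Greenberg [3] treats convex preferences in dimension $d$, where the critical fraction is $1/(d+1)$. A ranking is described by $\binom m2$ pairwise comparisons, and our main result says that rank aggregation is almost as unstable as spatial voting in that dimension. Strong $c$-popularity is a reformulation of the unpopularity factor that McCutchen [7] introduced for matchings.

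Several of our tools have a history. Large classes of clones that steer single candidates appear in the reductions of Conitzer [2] and Peters [11], and the latter also samples one random member of each class. Cancelling unwanted comparisons with reversed lists is due to McGarvey [8]. That a single list can encode cyclic comparisons between teams goes back to Moon and Moser [9]. The sampling step in Claim 5.5 is Maurey's argument [12].

### 1.3. Structure of the paper

Section 2 contains the definitions, and Section 3 proves the guarantees that hold in every profile. Section 4 builds a long cycle of rankings on few candidates. Section 5 turns this cycle into a fragile profile and draws the consequences. We close with open questions in Section 6.

## 2. Preliminaries

We fix our notation in Section 2.1 and define the two versions of $c$-popularity in Section 2.2.

### 2.1. Rankings and blocks

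A *profile* assigns to each of $n$ voters $v$ a ranking $\pi_v$ of $m\ge2$ candidates, called her *ballot*. The *Kendall distance* $K(\pi,\sigma)$ counts the pairs of candidates that $\pi$ and $\sigma$ order differently. A *Kemeny consensus* minimises $\sum_vK(\pi_v,\pi)$.

The *gain* of $v$ from replacing $\pi$ by $\sigma$ is $K(\pi_v,\pi)-K(\pi_v,\sigma)$. She *prefers* $\sigma$ to $\pi$ if her gain is positive, and *abstains* if it is zero. We write $n(\sigma,\pi)$ for the number of voters who prefer $\sigma$ to $\pi$.

Let $d=\binom m2$. Recording the order of each pair identifies a ranking with a vector in $\{-1,1\}^d$, and then $\langle\pi,\sigma\rangle=d-2K(\pi,\sigma)$.

Given an ordered partition of the candidates into *blocks*, a ranking *preserves* the blocks if it lists them one after another in that order. Between such rankings, distances add up over the blocks.

**Lemma 2.1** ([5, Lemma 3.3]). *If all ballots preserve the blocks, then any ranking can be replaced by one that preserves the blocks so that no voter has negative gain.*

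In particular, a fragile profile stays fragile if we append the same list of new candidates to all ballots.

We write $[\mathcal E]$ for the indicator of a statement $\mathcal E$. We use Hoeffding's inequality [4] in the following form. If $X$ is a sum of $N$ independent variables, each confined to an interval of length $L$, and $x>0$, then each of the events $X\ge\mathbb EX+x$ and $X\le\mathbb EX-x$ has probability at most $\exp(-2x^2/(NL^2))$.

### 2.2. Popularity concepts

**Definition 2.2.** Let $0<c\le1$. A ranking $\pi$ is *weakly $c$-popular* if $n(\sigma,\pi)\le(1-c)n$ for every ranking $\sigma$. It is *strongly $c$-popular* if $n(\sigma,\pi)\le(1-c)\bigl(n(\sigma,\pi)+n(\pi,\sigma)\bigr)$ for every ranking $\sigma$.

For $c=1/2$ these are the two popularity notions of [5]. Let $c_{\rm w}(m)$ and $c_{\rm s}(m)$ be the suprema of the values $c$ for which every profile over $m$ candidates has a weakly, respectively strongly, $c$-popular ranking. Clearly $c_{\rm s}(m)\le c_{\rm w}(m)$.

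One could also count abstaining voters *against* $\pi$. The example in [5] and our fragile profiles work under all three conventions. The third one behaves differently because of ties, as Observation 5.8 shows.

## 3. Guarantees that hold in every profile

We first record the guarantee of a Kemeny consensus. We then show that, for weak popularity, a slightly better guarantee is available.

**Observation 3.1.** *Every Kemeny consensus is strongly $\frac1{d+1}$-popular.*

*Proof.* If a Kemeny consensus $\pi$ is replaced by $\sigma$, the gains sum to at most zero. Positive gains are at least $1$ and negative gains are at least $-d$. Hence $n(\sigma,\pi)\le d\cdot n(\pi,\sigma)$. $\square$

**Theorem 3.2.** *Let $0<\varepsilon\le1/4$. If every ranking has a rival preferred by at least $(1-\varepsilon)n$ voters, then*
$$16\,\varepsilon^2d^2\ge\log_2\frac1{4\varepsilon}.$$
*Consequently $c_{\rm w}(m)=\Omega(\sqrt{\log m}/m^2)$, and a fragile profile of $n$ voters has $\Omega(\sqrt n\,(\log n)^{1/4})$ candidates.*

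*Proof.* By repeatedly passing to such a rival, we find a periodic sequence of rankings $\sigma_t$ in which each step benefits at least $(1-\varepsilon)n$ voters. Expectations below are over a uniformly random $t$ in one period. Put
$$a_s(t)=\frac1s\sum_{j=0}^{s-1}\sigma_{t+j},\qquad \Delta_s(t)=a_s(t+s)-a_s(t).$$

Let $s\le1/(4\varepsilon)$. A voter who gains in all $2s-1$ steps from $\sigma_t$ to $\sigma_{t+2s-1}$ satisfies $\langle\pi_v,\Delta_s(t)\rangle\ge2s$. The remaining voters form a fraction of at most $2s\varepsilon\le1/2$, and they satisfy $\langle\pi_v,\Delta_s(t)\rangle\ge-\sqrt d\,\|\Delta_s(t)\|$. Therefore
$$\frac1n\sum_v\langle\pi_v,\Delta_s(t)\rangle\ge s-2s\varepsilon\sqrt d\,\|\Delta_s(t)\|.$$
By periodicity the left-hand side has expectation zero, so $\mathbb E\|\Delta_s\|\ge1/(2\varepsilon\sqrt d)$.

Since $a_{2s}(t)$ is the midpoint of $a_s(t)$ and $a_s(t+s)$, the parallelogram law gives
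$$\mathbb E\|a_s\|^2-\mathbb E\|a_{2s}\|^2=\tfrac14\,\mathbb E\|\Delta_s\|^2\ge\frac1{16\varepsilon^2d}.$$
Sum this over all $s\in\{1,2,4,\dots\}$ with $s\le1/(4\varepsilon)$. The left-hand sides add up to at most $\mathbb E\|a_1\|^2=d$, which proves the inequality.

For the two consequences, take $\varepsilon$ to be a small constant multiple of $\sqrt{\log m}/m^2$, and $\varepsilon=1/n$, respectively. $\square$

## 4. A long cycle on few candidates

In this section we construct $N$ states on about $\sqrt N$ candidates. In state $t$, the distance from the ballot of voter $i$ will be a constant minus $2\bigl((t-i)\bmod N\bigr)$. Advancing the state then benefits all voters but one. In addition, any ranking that does not represent a state can be repaired, with a positive expected gain for every voter.

**Lemma 4.1.** *Let $r\ge1$ be an integer and $N=4^r$. There exist $k=O(r^{11}2^r)$ candidates, a number $0<\delta\le1$ with $1/\delta=O(r^{12})$, a set of rankings called* regular, *and a random ballot for each voter $i\in\{0,\dots,N-1\}$, with the following properties.*

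*(a) For every regular $\pi$ there are a ranking $\sigma$ and a voter $i_0$ such that every voter $i\ne i_0$ prefers $\sigma$ to $\pi$, whatever the outcome of her ballot.*

*(b) For every ranking $\pi$ there is a regular ranking $\pi^*$, its* repair, *such that every voter has expected gain at least $\delta K(\pi,\pi^*)$ from replacing $\pi$ by $\pi^*$.*

Section 4.1 expresses the sawtooth $(t-i)\bmod N$ through threshold functions. Section 4.2 builds a cost function whose minimisers compute these functions. Section 4.3 converts both into ballots.

### 4.1. The sawtooth as a short sum of products

A *state* is a vector $z\in\{0,1\}^{2r}$. It is the binary expansion of an integer $t(z)\in\{0,\dots,N-1\}$, with $z_1$ most significant.

We form a list $h_1,\dots,h_p$ of affine functions of $z$. For every interval $S\subseteq\{1,\dots,2r\}$ with $0\le|S|\le r$, every $u\in\{0,1\}^S$ and every $\theta\in\{0,\dots,|S|\}$, the list contains $2^{r-|S|}$ copies of
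$$h(z)=2\theta-1-2\operatorname{dist}(u,z_S),$$
where $\operatorname{dist}$ is the Hamming distance. Thus $p=O(r^32^r)$.

Each $h_a$ takes odd values of modulus at most $2r+1$. It depends on at most $r$ bits, each with coefficient $\pm2$. Since $u$ ranges over all of $\{0,1\}^S$, the sum $\sum_a|h_a(z)|$ does not depend on $z$.

Let $f_a(z)=[h_a(z)<0]$, which equals $[\operatorname{dist}(u,z_S)\ge\theta]$, and let $f=(f_1,\dots,f_p)$.

**Lemma 4.2.** *For each $i\in\{0,\dots,N-1\}$ there are vectors $\alpha^e,\beta^e\in\{-1,0,1\}^p$, $1\le e\le4r$, such that for all states $z$,*
$$\sum_{e=1}^{4r}\langle\alpha^e,f(z)\rangle\langle\beta^e,f(z)\rangle=t(z)+N\,[t(z)<i].$$

*Proof.* Let $S$ be one of our intervals and let $y\in\{0,1\}^S$. Then
$$\sum_{u\in\{0,1\}^S}\cos\Bigl(\tfrac\pi2\bigl(\operatorname{dist}(u,z_S)-\operatorname{dist}(u,y)\bigr)\Bigr)=2^{|S|}\,[z_S=y].$$
Indeed, the corresponding sum of complex exponentials factorises over $j\in S$. The $j$th factor is $2$ if $z_j=y_j$, and $0$ otherwise.

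For fixed $u$, the summand is a function of $\operatorname{dist}(u,z_S)$ whose value at $0$ and whose successive differences lie in $\{-1,0,1\}$. It is therefore a combination of the functions $[\operatorname{dist}(u,z_S)\ge\theta]$ with such coefficients. Using all $2^{r-|S|}$ copies, we obtain
$$2^r[z_S=y]=\langle\alpha,f(z)\rangle\quad\text{for some }\alpha\in\{-1,0,1\}^p.\tag{1}$$

The condition $t(z)<i$ is a disjoint union of at most $2r$ conditions, each prescribing a prefix of $z$. Each prefix splits into two intervals of length at most $r$, possibly empty. By (1), $N[t(z)<i]$ is a sum of at most $2r$ products of the required form.

Finally, $t(z)=\sum_{j=1}^{2r}2^{2r-j}z_j$. The list $f$ contains $2^{r-1}$ copies of $z_j$ and $2^r$ copies of the constant $1$. So each of these $2r$ terms is also a product of the required form. $\square$

### 4.2. A cost function with isolated minimisers

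For now we work with weighted *items*, and call a linear order of the items an *arrangement*. We write $A<B$ if item $A$ precedes item $B$.

- There are $\lambda=4p$ *light* items of weight $1$. Their *reference order* is
$$x_1,\dots,x_p,\ y_1,\dots,y_p,\ y'_p,\dots,y'_1,\ x'_p,\dots,x'_1.$$
We put $h_\ell=h_a$ for $\ell\in\{x_a,x'_a\}$, and $h_\ell=-h_a$ for $\ell\in\{y_a,y'_a\}$.
- There are $q=8r+1$ *heavy* items of weight $M=20r\lambda$. These are the *walls* $W_1,\dots,W_{4r+1}$ and the *switches* $Z_j,Z'_j$ for $1\le j\le2r$.

Let $\omega(A)$ be the weight of $A$. Let $D(\tau,\tau')$ be the sum of $\omega(A)\omega(B)$ over the pairs of items that the arrangements $\tau$ and $\tau'$ order differently.

**The intended arrangements.** When the walls are in their natural order, *gap $g$* consists of the positions preceded by exactly $g$ walls. Write $\bar j=2r+1+j$.

For a state $z$, let $\rho_z$ be the following order of the heavy items. The walls are in their natural order. The switches $Z_j,Z'_j$ stand, in this order, in gap $j$ if $z_j=0$ and in gap $\bar j$ if $z_j=1$. Gaps $0$ and $2r+1$ contain no switch.

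The *home* of a light item $\ell$ is gap $0$ if $h_\ell(z)>0$, and gap $2r+1$ if $h_\ell(z)<0$. The arrangement $\tau_z$ extends $\rho_z$ by placing each light item in its home, following the reference order within each home. Observe that in $\tau_z$,
$$[y_b<x_a]=f_a(z)f_b(z).\tag{2}$$

**The cost.** For $1\le g\le4r+1$ let $I_g(A)=[W_g<A]-[W_{g+1}<A]$, omitting the second term if $g=4r+1$. If the walls are in their natural order, this indicates that $A$ lies in gap $g$. Define
$$E_j=3-I_j(Z_j)-2I_{\bar j}(Z_j)-2I_j(Z'_j)-I_{\bar j}(Z'_j)+2[Z'_j<Z_j],$$
$$F_0=7r\sum_{g=1}^{4r}[W_{g+1}<W_g]+\sum_{j=1}^{2r}E_j.$$
For a light item $\ell$, write $h_\ell(z)=\xi_0+\sum_j\xi_j(1-z_j)$ and define
$$F_\ell=(2r+2)\bigl([W_1<\ell]-I_{2r+1}(\ell)\bigr)+\xi_0[W_1<\ell]+\sum_{j=1}^{2r}\xi_j[Z_j<\ell].$$
Let $\operatorname{inv}$ count the pairs of light items that violate the reference order. The *cost* of an arrangement is
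$$F=M^2F_0+M\sum_\ell F_\ell+\operatorname{inv}.$$

**Lemma 4.3.** *All arrangements $\tau_z$ have the same cost $F^*$. Moreover, let $\tau$ be obtained by giving the items independent random positions that never coincide. Then some fixed state $z$ satisfies*
$$\mathbb E\,D(\tau,\tau_z)\le(q+1)^3\bigl(\mathbb E\,F(\tau)-F^*\bigr).$$

*Proof.* We begin with two claims about a fixed arrangement.

**Claim 4.4.** *$F_0=0$ if the heavy items are ordered as in some $\rho_z$, and $F_0\ge1$ otherwise.*

*Proof.* We always have $E_j\ge-3$. So if the walls are out of order, then $F_0\ge7r-6r\ge1$.

Now let the walls be in order. If $Z_j$ or $Z'_j$ lies outside gaps $j$ and $\bar j$, then $E_j\ge1$. If one of them lies in each of these gaps, then $E_j=1$. If they share one of these gaps, then $E_j=2[Z'_j<Z_j]$. $\blacksquare$

**Claim 4.5.** *The value $F^*=F(\tau_z)$ does not depend on $z$. If $\tau$ extends $\rho_z$, then $F(\tau)-F^*\ge D(\tau,\tau_z)/(2q+2)$. If $\tau$ extends no $\rho_z$, then $F(\tau)-F^*\ge M^2/2$.*

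*Proof.* Suppose that $\tau$ extends $\rho_z$. Then $F_\ell=0$ if $\ell$ lies in gap $0$, and $F_\ell=h_\ell(z)$ if $\ell$ lies in gap $2r+1$. In any other gap, $F_\ell=2r+2+h_\ell(\tilde z)\ge1$, where $\tilde z_j=1-[Z_j<\ell]$. Thus $F_\ell$ equals $\min(0,h_\ell(z))$ when $\ell$ is at home, and is larger by at least $1$ elsewhere.

In $\tau_z$ each home contains $2p$ light items. Exchanging primed and unprimed light items preserves their homes and reverses the reference order. So exactly half of the $4p^2$ pairs with different homes are inversions. Hence
$$F(\tau_z)=-2M\sum_a|h_a(z)|+2p^2,$$
which is independent of $z$ and at most $\lambda^2$.

Suppose that $e$ light items are away from home in $\tau$, and that $b$ pairs of light items are at home in the same gap but inverted. Every other pair on which $\tau$ and $\tau_z$ differ contains one of the $e$ items. Therefore
$$F(\tau)-F^*\ge Me-\lambda e+b\ge\tfrac12Me+b,\qquad D(\tau,\tau_z)\le(q+1)Me+b,$$
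which gives the second statement.

Finally, in any arrangement $F_\ell\ge-(2r+2)-(2r+1)-2r\ge-9r$. If $\tau$ extends no $\rho_z$, then Claim 4.4 gives $F(\tau)-F^*\ge M^2-9r\lambda M-\lambda^2\ge M^2/2$. $\blacksquare$

Now let $\tau$ be random. Let $P_z$ be the probability that it extends $\rho_z$, and let $\eta=1-\sum_zP_z$.

Resample the positions of the heavy items one at a time. This produces $q+1$ identically distributed orders of the heavy items, of which the first and the last are independent. With probability at least $1-(q+1)\eta$, all of them have the form $\rho_z$.

In that event they are all equal. Indeed, states that differ in bit $j$ give orders that differ on the two disjoint pairs $\{Z_j,W_{2r+1}\}$ and $\{Z'_j,W_{2r+2}\}$, and moving one item cannot reverse both. Hence $\sum_zP_z^2\ge1-(q+1)\eta$, and we may fix a state $z$ with $1-P_z\le(q+1)\eta$.

Let $Y=\mathbb E\bigl(D(\tau,\tau_z)\cdot[\tau\text{ extends }\rho_z]\bigr)$. Claim 4.5 shows that $F\ge F^*$ everywhere, and that
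$$\mathbb EF(\tau)-F^*\ge\frac Y{2q+2}+\frac{\eta M^2}2.$$
The total weight is at most $(q+1)M$, so $D\le(q+1)^2M^2/2$. It follows that
$$\mathbb ED(\tau,\tau_z)\le Y+(q+1)^3\,\frac{\eta M^2}2.$$
Comparing the last two inequalities proves the lemma. $\square$

### 4.3. From items to ballots

For voter $i$, take the vectors of Lemma 4.2 and define two functions on arrangements:
$$G_i=\sum_{e=1}^{4r}\sum_{a,b}\alpha^e_a\beta^e_b\,[y_b<x_a],\qquad\Phi_i=2(4r+1)(q+1)^3F-2G_i.$$
By (2),
$$G_i(\tau_z)=i+\bigl((t(z)-i)\bmod N\bigr).\tag{3}$$
Also $|G_i(\tau)-G_i(\tau')|\le4rD(\tau,\tau')$. So for $\tau$ and $z$ as in Lemma 4.3, and for every $i$,
$$\mathbb E\,\Phi_i(\tau)-\Phi_i(\tau_z)\ge2\,\mathbb E\,D(\tau,\tau_z).\tag{4}$$

**Lemma 4.6.** *There is an integer $J=O(r^6)$ such that, for each $i$, there are arrangements $\zeta_{i,1},\dots,\zeta_{i,J}$ for which $\Phi_i-\sum_jD(\zeta_{i,j},\cdot)$ is constant.*

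*Proof.* We ignore additive constants. For disjoint sets of items $X$ and $Y$, call
$$R_{X,Y}=\sum_{A\in X,\,B\in Y}\omega(A)\omega(B)[A<B]$$
a *rectangle*. Its negative is the rectangle $R_{Y,X}$.

Let $U$ be the set of remaining items, and order each of $X,Y,U$ arbitrarily. The arrangements $YXU$ and $U^{\rm rev}Y^{\rm rev}X^{\rm rev}$ agree exactly on the pairs in $X\times Y$. So the $D$-distances from them add up to $2R_{X,Y}$. Similarly, if $L$ is the reference order and $H$ lists the heavy items, then the distances from $LH$ and $H^{\rm rev}L$ add up to $2\operatorname{inv}$.

The function $M^2F_0$ is a sum of $O(r^2)$ rectangles. For a heavy item $A$, the coefficient of $[A<\ell]$ in $F_\ell$ is an integer of modulus at most $4r+3$. Taking level sets of these coefficients shows that $M\sum_\ell F_\ell$ is also a sum of $O(r^2)$ rectangles. Separating signs writes $G_i$ as a sum of at most $16r$ rectangles.

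In total we use an even number, $O(r^6)$, of arrangements. Adding pairs of mutually reversed arrangements makes this number the same for all $i$. $\square$

*Proof of Lemma 4.1.* Replace each item $A$ by a *class* of $J\omega(A)$ candidates. This gives $k=J(qM+\lambda)=O(r^{11}2^r)$ candidates. Put $\delta=2/J^2$. A ranking is *regular* if every class is contiguous and the classes are ordered as in some $\tau_z$. The order within a class is arbitrary.

The ballot of voter $i$ is drawn as follows. Shuffle the classes uniformly and independently, and cut each class $A$ into $J$ consecutive parts of size $\omega(A)$. The ballot consists of $J$ *rounds*, one after another. Round $j$ lists the $j$th parts of all classes in the order $\zeta_{i,j}$.

(a) Let $\pi$ be regular with state $z$, and let $z'$ satisfy $t(z')\equiv t(z)+1\pmod N$. Obtain $\sigma$ by moving the classes into the order $\tau_{z'}$, keeping their internal orders.

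Consider two classes, and the pairs of candidates between them that lie in different rounds of the ballot. Exactly half of these pairs are ordered each way, so they contribute nothing to the gain. The pairs within round $j$ contribute $D(\zeta_{i,j},\tau_z)-D(\zeta_{i,j},\tau_{z'})$ in total. The gain of voter $i$ is therefore
$$\Phi_i(\tau_z)-\Phi_i(\tau_{z'})=2G_i(\tau_{z'})-2G_i(\tau_z).$$
By (3), this equals $2$ unless $i=t(z')$.

(b) Given $\pi$, choose one candidate from each class, uniformly and independently. Their positions in $\pi$ define a random arrangement $\tau$. Take $z$ from Lemma 4.3. Let $\pi^*$ be the regular ranking with state $z$ that agrees with $\pi$ within each class.

Let $A<B$ in $\tau_z$. The number of pairs between these two classes on which $\pi$ and $\pi^*$ differ is $J^2\omega(A)\omega(B)\Pr(B<A\text{ in }\tau)$. In particular,
$$K(\pi,\pi^*)=J^2\,\mathbb ED(\tau,\tau_z).$$

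The two candidates of such a pair lie in independent, uniformly random rounds of the ballot. Outcomes with different rounds cancel by symmetry. So the expected contribution of the pair to the gain of voter $i$ is
$$J^{-2}\sum_{j=1}^J\bigl(2[A<B\text{ in }\zeta_{i,j}]-1\bigr).$$
Summing over all pairs, her expected gain is $\mathbb E\Phi_i(\tau)-\Phi_i(\tau_z)$. By (4), this is at least $\delta K(\pi,\pi^*)$. $\square$

## 5. Defeating every ranking by all voters but one

**Theorem 5.1.** *For every $n\ge3$ there is a fragile profile with $n$ voters and $O(\sqrt n\,(\log n)^{309})$ candidates.*

Once the random ballots are fixed, a repair may harm some voters. In Section 5.1 we use many independent copies of Lemma 4.1, so that few voters are harmed. In Section 5.2 we add blocks that compensate these voters at the expense of a single voter. Section 5.3 combines the two, and Section 5.4 gives the consequences.

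Apply Lemma 4.1 with $r=\lceil\log_4n\rceil$, keeping only the voters $0,\dots,n-1$. Set
$$\kappa=\lceil\log_2k\rceil,\qquad s=\lceil2^{10}\kappa/\delta^3\rceil,\qquad\gamma=\frac1{7000s^2},\qquad T=\lceil\gamma^{-4}\ln n\rceil.$$
A *scale* is one of the numbers $B=1,4,\dots,4^{\kappa-1}$. A *weighting* is a probability vector $w$ on the voters. The *$w$-gain* of a replacement is the $w$-weighted average of the voters' gains.

### 5.1. Main blocks

There are $\kappa T$ *main blocks*, each a copy of the candidate set of Lemma 4.1.

**Lemma 5.2.** *Outcomes of the ballots in the main blocks can be fixed so that the following holds. Take any scale $B$, and rankings of any $T$ main blocks, each at distance in $[B,4B)$ from its repair. Then repairing all of them has $w$-gain at least $2\gamma TB$, for every weighting with $\max_iw_i\le1/s$.*

*Proof.* Draw the ballots independently for all voters and blocks. Call a set $S$ of $s$ voters *typical* in a block if the average of their ballots, viewed as $\pm1$ vectors, is within $\delta/2$ of its expectation in every coordinate.

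By Hoeffding's inequality, $S$ is atypical in a given block with probability at most $k^2e^{-s\delta^2/8}\le e^{-s\delta^2/16}$. So the probability that some $S$ is atypical in more than $\delta T/16$ blocks is at most
$$n^s\cdot2^{\kappa T}\cdot e^{-s\delta^3T/256}.$$
Each of the first two factors is at most $e^{s\delta^3T/1024}$, so the product is less than $1$. Fix ballots for which this event fails.

Let $S$ be any set of $s$ voters. By Lemma 4.1(b), their average gain is at least $\delta B/2$ in each repaired block in which $S$ is typical. In any other repaired block it is at least $-4B$. Their average total gain is thus at least
$$\frac{15T}{16}\cdot\frac{\delta B}2-\frac{\delta T}{16}\cdot4B\ge\frac{\delta TB}5\ge2\gamma TB.$$
The lemma follows, because every weighting with entries at most $1/s$ is a convex combination of uniform weightings on sets of $s$ voters. $\square$

### 5.2. Transfer blocks

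We shall choose $T$ colourings $\chi_1,\dots,\chi_T$ of the voters with colours in $\mathbb Z_3$. For each scale $B$ and each $b\in\{1,\dots,T\}$, there is a *transfer block* consisting of three lists $A_0,A_1,A_2$ of $\sqrt B$ candidates each. In this block, a voter with colour $c$ under $\chi_b$ has the ballot $A_cA_{c+1}A_{c+2}$. Any two of these three ballots are at distance $2B$.

**Lemma 5.3.** *The colourings can be chosen so that the following holds. For any scale $B$ and any rankings of its $T$ transfer blocks, there is a voter $o$ with this property: for every weighting with $w_o=0$ and $\max_iw_i>1/s$, one can replace each of the $T$ rankings by one of the three ballots of its block, with total $w$-gain at least $2\gamma TB$.*

*Proof.* Given a weighting $w$ and a colouring, the *load* of a colour is the total weight of its voters. Let $\Psi(w)$ be the expected maximum load under a uniformly random colouring. Let $\widehat\Psi(w)$ be the average maximum load under $\chi_1,\dots,\chi_T$.

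**Claim 5.4.** *Let $w_o=0$ and $\alpha=\max_iw_i$. By moving weight from other voters to $o$, one can obtain a weighting $w'$ with $\Psi(w')\le\Psi(w)-\alpha^2/972$.*

*Proof.* Let $i$ and $j$ be the two heaviest voters other than $o$, with weights $\alpha\ge\beta$. Let $w^1,w^2,w^3$ give the voters $(i,j,o)$ the weights
$$(\alpha,\beta,0),\qquad(0,\beta,\alpha),\qquad(\alpha,0,\beta),$$
and agree with $w$ elsewhere. Let $w'$ be their average. By symmetry, $\Psi(w^e)=\Psi(w)$ for each $e$.

For a given colouring, let $c^*$ be a colour of maximum load under $w'$. The *regret* of $w^e$ is its maximum load minus its load on $c^*$. Regrets are non-negative, and $\Psi(w)-\Psi(w')$ is the expected average of the three regrets.

Condition on the colours of all voters other than $i,j,o$. Rename the colours so that the loads of these voters satisfy $X_0\ge X_1\ge X_2$. Call $g=X_0-X_1$ the *lead*, and put $\theta=\max(\beta,\alpha/2)$. We show that if $g\le\theta$, then one of the $27$ colourings of $(i,j,o)$ produces a regret of at least $\alpha/2$.

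**Case 1:** $g\le\alpha/2$. Colour $(i,j,o)$ with $(0,2,1)$. If $c^*=0$, then $w^2$ has regret at least $\alpha-g$. If $c^*=1$, then $w^1$ has regret at least $\alpha$. If $c^*=2$, then $w^3$ has regret at least $\alpha$.

**Case 2:** $\alpha/2<g\le\beta$. Colour $(i,j,o)$ with $(0,1,1)$. If $c^*=1$, then $w^1$ has regret at least $g+\alpha-\beta$. Otherwise $w^2$ has regret at least $\alpha+\beta-g$.

Consequently $\Psi(w)-\Psi(w')\ge\Pr(g\le\theta)\cdot\alpha/162$, and it remains to show that $\Pr(g\le\theta)\ge\alpha/6$.

Start with the voters other than $i,j,o$ as singletons, and merge two groups of weight at most $\theta/2$ for as long as possible. This leaves at most $2/\theta+1\le4/\alpha+1$ groups, each of weight at most $\theta$. Take a uniformly random colouring of these voters and add $1$ to their colours, one group at a time. We obtain a sequence of at most $6/\alpha$ colourings, each uniformly distributed.

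One step changes the difference between two loads by at most $2\theta$. If all leads in the sequence exceeded $\theta$, the leading colour could therefore never change. But the last colouring is a rotation of the first, so its leading colour would be different. Hence some colouring in the sequence has lead at most $\theta$, and the union bound gives $\Pr(g\le\theta)\ge\alpha/6$. $\blacksquare$

**Claim 5.5.** *The colourings can be chosen so that $|\widehat\Psi(w)-\Psi(w)|\le3\gamma$ for all weightings $w$.*

*Proof.* Choose them uniformly and independently. At most $n^{1/\gamma^2}$ weightings have all their entries in $\gamma^2\mathbb Z$. For each of them, $|\widehat\Psi-\Psi|>\gamma$ has probability at most $2e^{-2\gamma^2T}\le2n^{-2/\gamma^2}$. So we can fix colourings for which none of these events occurs.

For an arbitrary $w$, let $\tilde w$ be the empirical distribution of $\gamma^{-2}$ independent samples from $w$. Under any fixed colouring, the load vectors of $w$ and $\tilde w$ have expected squared Euclidean distance at most $\gamma^2$. Hence both $\mathbb E|\Psi(\tilde w)-\Psi(w)|$ and $\mathbb E|\widehat\Psi(\tilde w)-\widehat\Psi(w)|$ are at most $\gamma$. The claim follows from the triangle inequality. $\blacksquare$

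Fix such colourings, and consider the given rankings of the $T$ blocks.

An order of three elements has distances $(0,2,2)$ or $(1,1,3)$, up to permutation, from the three cyclic shifts of a fixed order. In both cases the distance from shift $c$ is at least $2(1-\varphi_c)$ for some probability vector $\varphi$. Apply this to one random candidate from each of $A_0,A_1,A_2$, and take expectations. For each block $b$ we obtain a probability vector $\varphi^b$ such that its given ranking has distance at least $2B(1-\varphi^b_c)$ from the ballot of colour $c$.

If we replace that ranking by the ballot of colour $c'$, then a voter of colour $c$ gains at least $2B([c=c']-\varphi^b_c)$. Put
$$u_i=\frac1T\sum_{b=1}^T\varphi^b_{\chi_b(i)},$$
and let $o$ be a voter with maximum $u_o$.

Given $w$ as in the lemma, use in each block the ballot of a colour with maximum load. The total $w$-gain is at least $2TB\bigl(\widehat\Psi(w)-\langle w,u\rangle\bigr)$.

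Take $w'$ from Claim 5.4. By the choice of $o$, we have $\langle w,u\rangle\le\langle w',u\rangle$. Also $\langle w',u\rangle\le\widehat\Psi(w')$, since a convex combination of loads is at most the maximum load. Therefore
$$\widehat\Psi(w)-\langle w,u\rangle\ge\widehat\Psi(w)-\widehat\Psi(w')\ge\frac1{972s^2}-6\gamma\ge\gamma.\qquad\square$$

### 5.3. Combining the blocks

*Proof of Theorem 5.1.* All voters list the main blocks and the transfer blocks in one common order. Within the blocks they use the ballots fixed in Lemmas 5.2 and 5.3.

There are at most $(\kappa+6)Tk$ candidates. We have $\kappa=O(r)$, $s=O(r^{37})$ and $T=O(r^{297})$. Since $2^r<2\sqrt n$, the number of candidates is $O(r^{309}2^r)=O(\sqrt n\,(\log n)^{309})$.

Let $\pi$ be any ranking. By Lemma 2.1 we may assume that it preserves the blocks. If $\pi$ is regular in some main block, then applying Lemma 4.1(a) in that block gives a ranking that at least $n-1$ voters prefer.

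Otherwise, in every main block the distance from $\pi$ to its repair lies in $[1,4^\kappa)$. So there are a scale $B$ and $T$ main blocks in which this distance lies in $[B,4B)$. We change only these blocks and the $T$ transfer blocks of scale $B$. A *move* keeps or repairs each of these main blocks, and either keeps each of these transfer blocks or replaces its ranking by one of its three ballots. In each block, the gain of each voter lies in $[-5B,5B]$.

Let $o$ be the voter given by Lemma 5.3. For every weighting with $w_o=0$, some move has $w$-gain at least $2\gamma TB$. This follows from Lemma 5.2 if $\max_iw_i\le1/s$, and from Lemma 5.3 otherwise. By the minimax theorem for finite zero-sum games, there is a probability distribution on moves under which every voter other than $o$ has expected gain at least $2\gamma TB$.

Draw the choices in the $2T$ blocks independently, each from its marginal under this distribution. Gains add up over the blocks, so their expectations do not change. By Hoeffding's inequality, a given voter $i\ne o$ has non-positive gain with probability at most
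$$\exp\Bigl(-\frac{2(2\gamma TB)^2}{2T(10B)^2}\Bigr)=e^{-\gamma^2T/25}<\frac1n.$$
Hence some move produces a ranking that all voters other than $o$ prefer to $\pi$. $\square$

### 5.4. Consequences

**Corollary 5.6.** *For all $m\ge2$,*
$$\frac1{\binom m2+1}\le c_{\rm s}(m)\le c_{\rm w}(m)=O\Bigl(\frac{(\log m)^{618}}{m^2}\Bigr).$$

*Proof.* The first inequality is Observation 3.1. For large $m$, Theorem 5.1 and padding give a fragile profile over exactly $m$ candidates with $n=\Omega(m^2/(\log m)^{618})$ voters. It has no weakly $c$-popular ranking for any $c>1/n$. $\square$

Because a fragile profile leaves at most one dissenter, the result extends beyond supermajority rules. A *simple game* is a non-empty family of non-empty sets of voters, called *winning coalitions*, that is closed under taking supersets. Its *Nakamura number* $\nu$ is the least number of winning coalitions with empty intersection, or $\infty$ if there is no such collection. A ranking is *undefeated* if it has no rival that all members of some winning coalition prefer.

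For the election of one of $m$ candidates, an undefeated outcome exists in every profile exactly when $\nu>m$ [10]. For rankings the threshold is essentially quadratic.

**Corollary 5.7.** *If $\nu\ge\binom m2+2$, then every profile over $m$ candidates has an undefeated ranking. Conversely, there is a constant $a>0$ such that, if $m$ is sufficiently large and $\nu\le am^2/(\log m)^{618}$, then some profile over $m$ candidates has none.*

*Proof.* The first part is the standard convexity argument of spatial voting. For each winning coalition, take the convex hull of its ballots in $\mathbb R^d$. Any $d+1$ of these sets intersect, so by Helly's theorem all of them contain a common point $y$. If a winning coalition prefers $\sigma$ to $\pi$, then $\langle y,\sigma\rangle>\langle y,\pi\rangle$. Thus a ranking that maximises $\langle y,\cdot\rangle$ is undefeated.

For the converse, take winning coalitions $S_1,\dots,S_\nu$ with empty intersection, and a fragile profile over $m$ candidates with at least $\nu$ ballots. Give each voter $v$ of the game the $i$th of these ballots, for some $i$ with $v\notin S_i$. Every ranking has a rival that is preferred according to all ballots but at most one, and hence by all members of some $S_i$. $\square$

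Finally, we explain why Definition 2.2 does not count abstaining voters against $\pi$. Under that convention, ties make the guarantee exponentially small.

**Observation 5.8.** *For all sufficiently large $m$, there is a profile over $m$ candidates in which every ranking $\pi$ has a rival $\sigma\ne\pi$ with $n(\pi,\sigma)\le e^{-\Omega(m)}n$.*

*Proof.* Use the construction of Section 4.3 with $r=1$ and with $G_i$ replaced by $0$. Then $k$ and $\delta$ are constants, Lemma 4.1(b) still holds, and advancing the state of a regular ranking gives every ballot gain zero. Take $\lfloor m/k\rfloor$ such blocks, with one voter for each joint outcome of the shuffles, and pad to $m$ candidates.

If $\pi$ does not preserve the blocks, apply Lemma 2.1. If it preserves them and is regular in one, advance the state of that block. In both cases nobody prefers $\pi$ to the result. Otherwise repair all $\lfloor m/k\rfloor$ blocks. The gain of a random voter is then a sum of $\lfloor m/k\rfloor$ independent bounded variables, each with mean at least $\delta$, and Hoeffding's inequality completes the proof. $\square$

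## 6. Summary and open questions

We showed that $\sqrt n$ candidates, up to a polylogarithmic factor, are necessary and sufficient for every ranking to be defeated by all but one of $n$ voters. The best guarantee for weak or strong $c$-popularity is therefore $m^{-2+o(1)}$, and a Kemeny consensus attains this order. The following questions remain.

1. Determine the polylogarithmic factors. In particular, is $c_{\rm s}(m)=O(1/m^2)$? By Theorem 3.2, this would separate the weak and the strong notion asymptotically.
2. Determine the best guarantee for profiles whose majority graph is acyclic.
3. Find the smallest $n$ for which a fragile profile with $n\ge3$ voters can have fewer than $n$ candidates.
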